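# BAGel: Exact Sampling of Bags of Bounded-length Sequences in Expected Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract** A sequence dataset is a *bag* of transactions, but the exact samplers used in significant pattern mining are uniform over *ordered* datasets. We show that, for every fixed $d$, the bags of transactions of length at most $d$ with prescribed lengths and itemset multi-supports can be sampled exactly uniformly, in expected time polynomial in the size of the dataset. Their number has a fully polynomial randomized approximation scheme. Nothing is assumed about the number of itemsets, their multi-supports, or how often transactions repeat. The same algorithm samples and approximately counts $d$-way contingency tables with arbitrary one-way margins, for fixed $d$, in time polynomial in the sum of the entries. The main tool is a lower bound of van der Waerden type for hypergraph matchings with penalized defects. The degree of the polynomials depends on $d$ and is very large.

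**Keywords** Hypothesis Testing, Null Models, Exact Sampling, Contingency Tables

## 1 Introduction

A sequential pattern is significant when its support is unusually high compared with random datasets that share some properties of the observed one. The basic choice, due to Tonon and Vandin (2019), is to preserve the transaction lengths and the number of occurrences of each itemset. Jenkins et al. (2022) showed that shuffling the occurrences is an exact sampler for this null model. They also pointed out the assumption this needs: two datasets that list the same transactions in different orders must count as different. Yet a dataset is defined as a bag, and supports do not depend on the order.

The assumption can decide a test. Suppose that we observe $n$ copies of $\langle \{a\},\{b\}\rangle$. Under shuffling, this pattern has p-value $1/\binom{2n}{n}$. Only $\lfloor (n+2)^2/4\rfloor$ bags have the same lengths and occurrence counts, so under the uniform distribution on bags the p-value is about $4/n^2$.

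Removing the assumption changes the computational problem. A bag of transactions of length $d$ is a $d$-dimensional array of non-negative integers, and the null model fixes sums of its slices. Polynomial-time uniform sampling with arbitrary margins was achieved only recently for two-way tables (OpenAI 2026; Chen and Liu 2026). We know of no published polynomial-time algorithm for three or more dimensions.

**Contributions** All results are for a fixed bound $d$ on the transaction length.

- We give BAGel, an exact uniform sampler for bags that runs in expected polynomial time on every input, and an approximation scheme for the number of bags (Thm. 1).
- We obtain the same for $d$-way contingency tables with arbitrary one-way margins written in unary (Corol. 1).
- We show that the number of bags is within a polynomial factor of a sum of polynomially many log-concave integrals (Thm. 2).
- We prove a lower bound on the weighted number of matchings, with penalized defects, in terms of any fractional perfect matching (Thm. 3). It holds for arbitrary positive weights.

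The results are theoretical, and we report no experiments.

## 2 Related Work

Abuissa et al. (2023) argue for null models that ignore the order of the transactions, and sample from them with Markov chains. We know of no polynomial bound on the mixing time of these chains. Our sampler is exact and has a proven running time, but requires bounded lengths.

For two-way tables, OpenAI (2026) gives an exact sampler, and Chen and Liu (2026) derive an approximation scheme from their work on the intersection of two matroids. The former allows margins written in binary, so it is stronger than our result when $d=2$. Earlier results include exact sampling of sparse two-way tables (Arman et al. 2021) and asymptotic formulas for multi-way tables with well-behaved margins (Barvinok and Hartigan 2010).

Our starting point is due to Barvinok (2008), who writes the number of two-way tables as an expected permanent and replaces the permanent with a log-concave function. Barvinok et al. (2010) prove that this loses a quasi-polynomial factor for smooth margins, and conjecture a polynomial one. Their lower bound is the van der Waerden inequality, which fails in higher dimensions. Barvinok and Samorodnitsky (2011) recover it for hypergraphs, up to a polynomial factor, when all weights are within a constant factor of each other. Our weights do not satisfy this condition, and we use a different, penalized integrand.

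We borrow several techniques. Section 4.2 follows the entropy proof of Bregman's theorem (Radhakrishnan 1997). Section 4.3 combines pairwise rounding (Ageev and Sviridenko 2004), the dropping of constraints (Beck and Fiala 1981), and a log-determinant potential in the spirit of Eldan (2020). Section 4.5 uses switchings (McKay and Wormald 1990). Section 4.6 uses a recursion in the style of Nijenhuis and Wilf (1978), the rejection step of Jerrum et al. (1986), and a rarely executed exhaustive correction, as in Göbel et al. (2024).

## 3 Preliminaries

Throughout, $d$ is fixed. The constants in $O(\cdot)$ and $\lesssim$ depend only on $d$ and on parameters declared fixed. We write $H$ for entropy and $H_2$ for binary entropy, with natural logarithms.

### 3.1 Null Models on Bags

We call the distinct itemsets of the observed dataset *letters*. A transaction is a sequence of between $1$ and $d$ letters. The *multi-support* $\rho_a\ge1$ of a letter $a$ is its total number of occurrences. The *size* of the dataset is $m=\sum_a\rho_a$, and we assume $m\ge2$.

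Each letter has a *type* in $\{1,\dots,d\}$. The *shape* of a transaction is the sequence of the types of its letters, and $n_g$ is the number of transactions of shape $g$. The *null set* $\mathcal Z$ contains all bags with the observed values of every $n_g$ and $\rho_a$. Let $N=|\mathcal Z|$. This covers the following models.

1. With one type, $\mathcal Z$ is null model #1 of Jenkins et al. (2022), taken over bags.
2. If itemsets have at most $d$ items and the type is the number of items, $\mathcal Z$ is the bag version of the model in their footnote 3.
3. If the only shape is $(1,\dots,d)$, then $\mathcal Z$ is the set of $d$-way contingency tables with one-way margins $\rho$.

A *word* is a sequence of letters whose shape occurs in the dataset. There are at most $dm^d$ words, and a bag is a vector $x=(x_w)$ of multiplicities.

A *column* is a word with one position left blank, and $af$ is the word obtained by filling column $f$ with a letter $a$ of the right type. Thus $\rho_a=\sum_f x_{af}$, and a word arises from at most $d$ columns. We say that $a$ *occupies* $f$ if $x_{af}\ge1$. To *swap* $af$ and $bf'$ is to replace one copy of each with $bf$ and $af'$. Swaps preserve $\mathcal Z$.

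Sort the letters of each type by non-increasing multi-support, and let the *rank* $k_a$ be the position of $a$. Letters of the same type and smaller rank are *heavier* than $a$. Letters of rank one are *top* letters.

### 3.2 Samplers, Counters, and Known Tools

An *Exact Uniform Sampler* (EUS) uses fair random bits and outputs each element of $\mathcal Z$ with probability $1/N$. An *FPRAS* estimates $N$ within a factor $1+\varepsilon$, with probability at least $3/4$, in time polynomial in $m$ and $1/\varepsilon$.

**Fact 1** (Applegate and Kannan 1991) *Let $\Phi$ be concave on a cube. Suppose that the dimension, the side, and the Lipschitz constant are polynomial in $m$, and that $\Phi$ can be evaluated to any inverse-polynomial error in polynomial time. Then $\int e^{\Phi}$ can be estimated within a factor $2$ in randomized polynomial time.*

**Fact 2** (Sinclair and Jerrum 1989) *If the solutions of a self-reducible problem can be counted within a polynomial factor in randomized polynomial time, then their number has an FPRAS.*

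**Fact 3** (Copson 1928) *If $\mu_1,\dots,\mu_k>0$ and $S_j=\sum_{i\ge j}\mu_i$, then $\sum_j\mu_j\big(\sum_{i\le j}\mu_iq_i/S_i\big)^2\le4\sum_j\mu_jq_j^2$ for all real $q_j$.*

**Fact 4** (by restriction to $\mathfrak{sl}_2$; Fulton and Harris 1991) *In a finite-dimensional polynomial representation of a general linear group, let $\nu$ be a weight with $\nu_a<\nu_b$. Moving one unit from $\nu_b$ to $\nu_a$ does not decrease the dimension of the weight space.*

## 4 Sampling Bags in Polynomial Time

We first state the results and describe the algorithm (Sect. 4.1). Sections 4.2 to 4.5 prove four estimates, and Sect. 4.6 combines them.

### 4.1 BAGel

**Theorem 1** *Fix $d$. For datasets with transactions of length at most $d$ and at most $d$ types, $N$ has an FPRAS, and $\mathcal Z$ has an EUS with expected running time polynomial in $m$.*

**Corollary 1** *Fix $d$. The non-negative integer $d$-way tables with any given one-way margins have an FPRAS and an EUS, whose (expected) running times are polynomial in the sum of the entries and the side lengths.*

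**Configurations** Replace each non-top letter $a$ with $\rho_a$ distinct *stubs*, and let $V$ be the set of stubs. The *symbols* are the stubs and the top letters. Order the symbols by non-increasing rank of their letters, breaking ties in a fixed way.

Create $n_g$ labeled *rows* of shape $g$, whose positions we call *slots*. An *option* for a row fills its slots with symbols of the right types, using no stub twice. A *configuration* $W=(W_i)$ selects an option for every row. Let $\#_v$ be the number of rows containing the stub $v$. We call $W$ *perfect* if $\#_v=1$ for all $v$.

Forgetting the labels turns $W$ into a bag $x(W)$. Let $\Pi=\prod_gn_g!\prod_{a\text{ non-top}}\rho_a!$. Each $x\in\mathcal Z$ comes from exactly $\Pi/\prod_wx_w!$ perfect configurations. Give every word a weight $p_w>0$, let $p(o)$ be the weight of the word of option $o$, and let $|p|=\sum_wp_w$. Since $\int_0^\infty t^je^{-t}dt=j!$,

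$$\int\sum_{W\text{ perfect}}\prod_ip(W_i)\,e^{-|p|}\,dp=\Pi N. \tag{1}$$

**Profiles and hazards** A *profile* $B=(B_i)$ gives each row a distribution on its options. Define

$$e_v=\sum_iB_i(v\in o)-1,\qquad F_p(B)=\sum_i\sum_oB_i(o)\log\frac{p(o)}{B_i(o)} .$$

The profile is *balanced* if $e_v=0$ for all stubs.

A *context* $c$ consists of a row, one of its slots, and symbols for its other slots. Let $\mu_c(v)$ be the probability under $B$ of the option that completes $c$ with the symbol $v$, or zero if there is no such option. With $0/0=0$, set

$$S_c(v)=\sum_{v'\ge v}\mu_c(v'),\quad h_c(v)=\frac{\mu_c(v)}{S_c(v)},\quad P_v=\sum_c\mu_c(v)h_c(v),\quad Q_v=\sum_c\mu_c(v)h_c(v)^2 .$$

The *hazard* $h_c(v)$ is small when later symbols can easily take the place of $v$. Both $P_v$ and $Q_v$ are convex in $B$, being sums of perspectives of convex functions. The values $S_c(v)$ over the contexts of a single slot sum to at most one.

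**The estimator** For a bag and a type $s$, let $K_s$ be the number of distinct words in the bag that contain the top letter of type $s$. Let $X_s(R)$ be the number of transactions that contain this letter together with some letter of rank greater than $R$.

Let $L=40dm^d$ and $\kappa\in\{1,\dots,L\}^d$. For a stub $v$ of a letter $a$ of type $s$, put

$$D_v=k_a\rho_a\kappa_s,\qquad \delta_v=\delta_0D_v^{-c_0}.$$

Define

$$\Phi_\kappa(p)=\max_{B\text{ balanced}}\Big\{F_p(B)-|V|-\sum_s\frac{\mathbb E_BX_s(\kappa_s)}{\kappa_s}-C_0\sum_v\Big(P_v+\frac{Q_v}{\delta_v^2}\Big)\Big\}, \tag{2}$$

$$\widehat N=\frac1\Pi\sum_\kappa\int_{[1/L,L]^{\text{words}}}e^{\Phi_\kappa(p)-|p|}\,dp .$$

The positive rational constants depend only on $d$. Lemma 7 fixes $c_0\le1$. We then set $\beta=(2d+4)/c_0$, take $C_0$ from Thm. 3, and take $\delta_0$ small enough for Thm. 3 and Lemma 4.

**Theorem 2** *Under the assumptions of Thm. 1, $m^{-O(1)}N\le\widehat N\le m^{O(1)}N$.*

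The objective in (2) is jointly concave in $(p,B)$, so $\Phi_\kappa$ is concave. This makes Alg. 1 possible. The details of its steps are in Sect. 4.6.

> **Algorithm 1:** BAGel
>
> **Input:** shape counts $n_g$, multi-supports $\rho_a$
>
> **Output:** a uniformly random bag from $\mathcal Z$
>
> 1. Define `roughCount`, which estimates $\widehat N$ by Fact 1.
> 2. Define `count`, the FPRAS obtained from `roughCount` by Fact 2.
> 3. Repeat until a bag is output:
>    - with probability $1-\varepsilon$, build a bag guided by `count`, then accept or reject it;
>    - with exponentially small probability $\varepsilon$, compute the output distribution of that trial exactly and make up its deficit.

### 4.2 An Upper Bound on the Entropy

**Lemma 1** *If $W$ is a random perfect configuration whose rows have distributions $B_i$, then*
$$H(W)\le\sum_iH(B_i)-|V|+d\sum_vP_v .$$

*Proof* Let $\pi_{iv}$ be the conditional probability that row $i$ contains $v$, given which earlier stubs this row contains. Fix a slot of the row, and condition instead on its context and, if its symbol precedes $v$, on that symbol. This is finer information. Under it, the probability that the slot holds $v$ has mean square $\sum_cS_c(v)h_c(v)^2$, summed over the contexts of the slot. The Jensen and Cauchy–Schwarz inequalities give, for every profile,

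$$\sum_i\mathbb E\,\pi_{iv}^2\le dP_v. \tag{3}$$

Reveal the row of each stub in order, and predict that $v$ is in row $i$ with probability $\pi_{iv}/\sum_j\pi_{jv}$. Since $\mathbb E\sum_j\pi_{jv}=1$, the conditional entropy of the row of $v$ is at most

$$\sum_i\mathbb E[-\pi_{iv}\log\pi_{iv}]\le\sum_i\mathbb EH_2(\pi_{iv})-1+dP_v,$$

where we used $-(1-t)\log(1-t)\ge t-t^2$. The entropy left at the end is at most the sum over rows of the entropy of $W_i$ given its set of stubs. The chain rule within each row concludes the proof. □

### 4.3 A Lower Bound with Defects

Lemma 1 has no direct converse, because a parity obstruction can rule out every perfect configuration in the support of a balanced profile. We therefore allow defects and charge for them.

**Theorem 3** *For fixed $d$ and $\beta\ge1$ there are $C_0,\delta_0>0$ with the following property. For any rows with at most $d$ slots, any positive weights $p$ on their options, any $\delta_v\in(0,\delta_0]$, and any balanced profile $B$,*

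$$\log\sum_W\prod_ip(W_i)\prod_v\delta_v^{\beta|\#_v-1|}\ \ge\ F_p(B)-|V|-C_0\sum_v\Big(P_v+\frac{Q_v}{\delta_v^2}\Big).$$

The proof places one stub at a time. Moving its probability between two rows unbalances the other stubs, and rebalancing them costs entropy. We pay this cost with the decrease of the log-determinant of a covariance matrix.

#### 4.3.1 The potential

Set

$$\tau_0=10^{-3},\quad R_0=30d,\quad A=40\beta/\tau_0,\quad C=1+(2+Ad)(1+6d^2R_0),\quad A'=4Cd,$$

and let $\delta_0$ be sufficiently small in terms of these constants. Define $G_v$ on $[0,1]$ by $G_v(0)=G_v'(0)=0$, with $G_v''(h)=2A'$ for $h<\delta_v$ and $G_v''(h)=A/h$ for $h>\delta_v$. Then $hG_v''(h)\le A$, and

$$A'h^2\le G_v(h)\le A'h^2+Ah^3/\delta_v^2,\qquad G_v(h)\ge Ah\big(\log(h/\delta_v)-1\big).$$

For the first inequality, note that $G_v'(h)-2A'h$ is concave on $[\delta_v,1]$ and non-negative at both ends. For a stub $u$ and $\gamma_u>0$, define

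$$\mathrm{pen}_u=\sum_cS_c(u)G_u(h_c(u)),\qquad \tau_u(t)=\sum_c\big(\mu_c(u)-tS_c(u)\big)_+,$$

$$\mathrm{cost}_u=\mathrm{pen}_u+\frac{e_u^2}{\gamma_u^2}+\int_0^{\gamma_u}\Big(1-\frac{3\tau_u(t)}{\tau_0}\Big)dt,\qquad \mathrm{fee}_u=3\beta\log\frac1{\delta_u}+C\log R_0 .$$

The function $\tau_u(t)$ is convex in $B$ and non-increasing in $t$. The mass $\sum\mu_c(u)$ on contexts of hazard above $t$ is at least $\tau_u(t)$. The mass on contexts of hazard above $2t$ is at most $2\tau_u(t)$. Moreover $\tau_u(t)\le P_u/t$ and $\int_0^\infty\tau_u=P_u/2$. Together with the bounds on $G_u$, this gives

$$\mathrm{cost}_u\ge\tfrac12\mathrm{pen}_u+e_u^2/\gamma_u^2+\gamma_u, \tag{4}$$

$$\tau_u(\sqrt{\delta_u})\ge\tau_0\ \Longrightarrow\ \tfrac12\mathrm{pen}_u\ge\mathrm{fee}_u. \tag{5}$$

Let $\mathcal A\subseteq V$. A pair $(B,\gamma)$ is *admissible* if, for all $u\in\mathcal A$,

$$0<\gamma_u\le\sqrt{\delta_u},\qquad |e_u|\le1/10,\qquad \tau_u(\gamma_u)\le\tau_0 .$$

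In the rest of Sect. 4.3, $v$ denotes a stub preceding all of $\mathcal A$. We call $v$ *regular* if it satisfies the same conditions with $\gamma_v=\sqrt{\delta_v}$.

Extend a vector $\phi$ indexed by stubs by zero to all other symbols, and let $\phi(o)=\sum_{u\in o}\phi_u$. Let $\Sigma$ be the matrix of the quadratic form $\sum_i\mathrm{Var}_{B_i}\phi(o)$. Let $\Gamma$ be diagonal, with entries $\gamma_u^2$ on $\mathcal A$ and zero elsewhere. We use four matrices.

- $M$ is $\Sigma+\Gamma$ restricted to $\mathcal A$.
- $M^+$ is $\Sigma+\Gamma$ restricted to $\mathcal A\cup\{v\}$.
- $M^v$ is the form on $\mathbb R^{\mathcal A}$ obtained by minimizing the form $M^+$ over $\phi_v$. This Schur complement is continuous in $B$, because $|\Sigma_{uv}|\le\Sigma_{vv}$.
- Given at most two *omitted* rows, $M^{\rm in}$ is the form $\phi^T\Gamma\phi+\sum_l\mathbb E_{B_l}\mathrm{Var}(\phi(o)\mid\mathbb 1[v\in o])$ on $\mathbb R^{\mathcal A}$, summed over the other rows. It satisfies $M^{\rm in}\preceq M^v$.

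**Lemma 2** *For an admissible pair, each of these forms is at least $\|\phi\|_\infty^2/R_0$, provided that $v$ is regular in the case of $M^+$. In particular, the diagonal entries of their inverses are at most $R_0$.*

*Proof* Let $\bar\phi_c(u)$ be the $\mu_c$-average of $\phi$ over the symbols after $u$. Adding one symbol at a time shows that, for every function $\phi$ and every symbol $u_1$,

$$\min_t\sum_{u\ge u_1}\mu_c(u)(\phi_u-t)^2=\sum_{u\ge u_1}\mu_c(u)(1-h_c(u))(\phi_u-\bar\phi_c(u))^2. \tag{6}$$

Let $\mathcal A'$ be the index set of the form. Let $\mathcal E$ be the sum of the terms on the right of (6), over $u\in\mathcal A'$ and the contexts of non-omitted rows. For one slot, condition on its context and, if its symbol precedes $\mathcal A'$, on that symbol. When $\mathcal A'=\mathcal A$, this determines whether $v\in o$. Averaging over slots shows that each form is at least $\mathcal E/d+\phi^T\Gamma\phi$. It remains to prove $\phi_{u_0}^2\le30(\mathcal E+\phi^T\Gamma\phi)$ for every $u_0\in\mathcal A'$.

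Call $c$ *low* for $u$ if $h_c(u)\le2\gamma_u$. The mass of $u$ on low contexts of non-omitted rows is at least $0.9-2\tau_0-4d\gamma_u\ge1/2$.

Run a random walk from $u_0$. At $u\in\mathcal A'$, the walk is killed with probability $\gamma_u$, unless $u=u_0$. If it survives, it picks a low context $c$ of a non-omitted row with probability proportional to $\mu_c(u)$. It then moves to a later symbol $u'$ with probability proportional to $\mu_c(u')$. It stops on leaving $\mathcal A'$. It can visit $v$ only as its starting point.

For $u\in\mathcal A'$, let $q_u$ be the probability of visiting $u$, and let $y_u$ be the expected decrease of $\phi$ in a move from $u$. Jensen's inequality gives $\sum_uy_u^2\le4\mathcal E$. Telescoping along the walk,

$$|\phi_{u_0}|\le\sum_uq_u|y_u|+\sum_{u\ne u_0}q_u\gamma_u|\phi_u|\le\|q\|_2\sqrt{5(\mathcal E+\phi^T\Gamma\phi)} .$$

It suffices to show $\|q\|_2^2\le6$. For $u\ne u_0$ we have $q_u=\sum_c\mu_c(u)\psi_c(u)$, where

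$$\psi_c(u)=\sum_{u'\in\mathcal A',\,u'<u}\frac{\Pr(\text{the walk leaves }u'\text{ through }c)}{S_c(u')-\mu_c(u')}\le4\sum_{u'\in\mathcal A',\,u'<u}\frac{q_{u'}\mu_c(u')}{S_c(u')}.$$

The sum $\sum_cS_c(u)\psi_c(u)$ is the probability of a jump from before $u$ to $u$ or beyond, so it is at most one. Hence the contexts that are low for $u$ contribute at most $2\gamma_u$ to $q_u$.

Let $q'_u$ be the contribution of the other contexts, which carry mass at most $2\tau_0$. By Cauchy–Schwarz and Fact 3,

$$\|q'\|_2^2\le2\tau_0\sum_{c,u}\mu_c(u)\psi_c(u)^2\le2\tau_0\cdot64\cdot1.1\,\|q\|_2^2\le\|q\|_2^2/4 .$$

The walk is killed at most once, so $\sum_{u\ne u_0}q_u\gamma_u\le1$. Therefore $\|q\|_2^2\le1+2+\|q\|_2^2/2$. □

#### 4.3.2 Placing the stubs

We now allow each row to be restricted to any non-empty set of options, on which $B_i$ must be supported. Let

$$Z_{\mathcal A}=\sum_W\prod_ip(W_i)\prod_{u\in\mathcal A}\delta_u^{\beta|\#_u-1|},\qquad U=F_p(B)-|\mathcal A|-\sum_{u\in\mathcal A}\mathrm{cost}_u .$$

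Let $Z^i_{\mathcal A}$ be the part of $Z_{\mathcal A}$ in which row $i$, and no other row, contains $v$. Let $\pi_i=B_i(v\in o)$.

**Lemma 3** *For all option sets, positive weights, and admissible pairs, the following hold.*

*(I)* $\ \log Z_{\mathcal A}\ge U-C\log\det M$.

*(II) If $e_v=0$, then* $\ \sum_i\pi_i\log Z^i_{\mathcal A}\ge U-\sum_iH_2(\pi_i)-C\log\det M^v$.

*(III) If $v$ is regular, then*
$$\log Z_{\mathcal A\cup\{v\}}\ge U-1-\tfrac12\mathrm{pen}_v-\delta_v^{-1/4}(|e_v|-e_v^2)-C\log\det M^+ .$$

In (II), $Z^i_{\mathcal A}=0$ forces $\pi_i=0$, and such terms are left out.

*Proof* We use induction on $|\mathcal A|$, proving the three claims in order. For $\mathcal A=\emptyset$, (I) is Gibbs' inequality in each row. Otherwise (I) follows from (III) for $\mathcal A\setminus\{v\}$, with $v$ the first stub of $\mathcal A$. Indeed, (4) gives $\mathrm{cost}_v\ge\frac12\mathrm{pen}_v+\delta_v^{-1/4}|e_v|$, and adding $\gamma_v^2$ to the diagonal increases the determinant.

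To prove (II) or (III) at a pair $(B^0,\gamma^0)$, maximize the right side minus the left side over all pairs that satisfy the hypotheses and have $\gamma\ge\gamma^0$. This set is compact, and the objective is continuous. We show that the claim holds at a maximizer.

*Tight constraints.* Suppose that $|e_u|=1/10$ or $\tau_u(\gamma_u)=\tau_0$ for some $u\in\mathcal A$. By Lemma 2, the derivative of the objective in $\gamma_u$ is at least

$$2e_u^2/\gamma_u^3-1+3\tau_u(\gamma_u)/\tau_0-2CR_0\gamma_u>0 .$$

Hence $\gamma_u=\sqrt{\delta_u}$, and (4) and (5) give $\mathrm{cost}_u\ge\mathrm{fee}_u$.

We *drop* $u$: remove it from $\mathcal A$, and multiply by $\delta_u^\beta$ the weight of each option containing it. Since $|\#_u-1|\le\#_u+1$, each old partition function is at least $\delta_u^\beta$ times the new one. The value $F_p$ decreases by $(1+e_u)\beta\log(1/\delta_u)$. The determinant is multiplied by a diagonal entry of the inverse matrix, hence by at most $R_0$. These losses total at most $\mathrm{fee}_u$, and the term $\mathrm{cost}_u$ disappears. The claim follows from the same claim for $\mathcal A\setminus\{u\}$.

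If a regularity constraint on $v$ is tight in (III), then $\frac12\mathrm{pen}_v+\delta_v^{-1/4}(|e_v|-e_v^2)\ge\mathrm{fee}_v$. We drop $v$ in the same way and use (I). From now on no such constraint is tight, so small perturbations of $B$ satisfy them all.

*The cost of a tilt.* Replace some distributions $B_l$ with $B_l(1\pm t\chi_l)$, where $\mathbb E_{B_l}\chi_l=0$, and let $\|\chi\|^2=\sum_l\mathbb E_{B_l}\chi_l^2$. The *second difference* of a quantity is the sum of its two perturbed values minus twice its original value. For $F_p$ it is $-t^2\|\chi\|^2+o(t^2)$.

Within a context, the hazard $h$ of $u$ has derivative $\dot h=h(1-h)(\chi_u-\bar\chi_c(u))$. The second derivative of $SG_u(h)$ is $SG_u''(h)\dot h^2\le A\mu(1-h)(\chi_u-\bar\chi_c(u))^2$. Sum these bounds using (6), and note that each option lies in at most $d$ contexts. The terms of $U$ involving $\tau_u$ are convex. So the second difference of $U$ is at least

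$$-t^2(2+Ad)\Big(\|\chi\|^2+\sum_{u\in\mathcal A}\dot e_u^2/\gamma_u^2\Big)-o(t^2). \tag{7}$$

*Proof of (II).* Choose a maximizer with the largest $\sum_i\pi_i^2$. If some $\pi_i=1$, then $M^v=M$. The claim is then (I), with the options restricted so that exactly row $i$ contains $v$.

Otherwise, two rows $i,j$ have $\pi_i,\pi_j\in(0,1)$. Change these probabilities to $\pi_i\pm t$ and $\pi_j\mp t$, keeping the distributions of the two rows conditional on $\mathbb 1[v\in o]$. In these rows $H(B_l)-H_2(\pi_l)$ is affine in $t$. So is their contribution to each $\mathrm{pen}_u$, because in each context the masses of all symbols after $v$ are scaled by one affine factor. Let $\Delta\in\mathbb R^{\mathcal A}$ be the resulting rate of change of $(e_u)$.

Omit rows $i,j$, and put $\phi=-(M^{\rm in})^{-1}\Delta$. Tilt every other row by $\chi_l=\phi(o)-\mathbb E_{B_l}[\phi(o)\mid\mathbb 1[v\in o]]$, which preserves $\pi_l$. The total rate of change of $(e_u)$ is then $\Delta+(M^{\rm in}-\Gamma)\phi=-\Gamma\phi$. Thus (7) applies to $U-\sum_lH_2(\pi_l)$, and its parenthesis equals $\Delta^T(M^{\rm in})^{-1}\Delta$.

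For $z\in\mathbb R^{\mathcal A}$, the variances in the omitted rows total at most $2d^2\|z\|_\infty^2$. The variances of the conditional means in the other rows total at most $4d^2\|z\|_\infty^2\sum_l\pi_l$. Lemma 2 therefore gives $M^v\preceq M\preceq(1+6d^2R_0)M^{\rm in}$. The loss in (7) is at most $t^2(C-1)\Delta^T(M^v)^{-1}\Delta+o(t^2)$.

Now fix $z\in\mathbb R^{\mathcal A}$, and extend it by the coordinate $z_v$ that is optimal at $B$. In each row, the average of the two perturbed variances of $z(o)$ is the original variance minus $t^2$ times the squared rate of change of the mean. The rates in rows $i$ and $j$ add up to $z^T\Delta$. Hence the average of the two perturbed matrices $M^v$ is at most $M^v-\frac{t^2}2\Delta\Delta^T$. Since $\log\det$ is concave and monotone, the second difference of $-C\log\det M^v$ is at least $Ct^2\Delta^T(M^v)^{-1}\Delta$.

The left side of (II) is affine in $t$. If $\Delta\ne0$, the objective has a positive second difference for small $t$, a contradiction. If $\Delta=0$, there is no tilt and no error term, so the second difference is non-negative. Both perturbations are then maximizers, and one has a larger $\sum_l\pi_l^2$. This is again a contradiction.

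*Proof of (III).* Suppose that $e_v\ne0$. Let $\phi=(M^+)^{-1}\mathbf 1_v$, and tilt every row by $\chi_l=\phi(o)-\mathbb E_{B_l}\phi(o)$. Then $\dot e=\mathbf 1_v-\Gamma\phi$, and the parenthesis in (7) equals $\phi^TM^+\phi\le R_0$. The term $-\delta_v^{-1/4}(|e_v|-e_v^2)$ has second difference $2\delta_v^{-1/4}t^2$. The term $-C\log\det M^+$ is convex in $B$, because $\Sigma$ is concave in $B$. For small $\delta_0$ this contradicts maximality.

So $e_v=0$. By Jensen's inequality, (II), and $H_2(t)\le-t\log t+t$,

$$\log Z_{\mathcal A\cup\{v\}}\ge\sum_i\pi_i\log\frac{Z^i_{\mathcal A}}{\pi_i}\ge U-1-C\log\det M^v .$$

We have $\det M^+=(1-\sum_i\pi_i^2)\det M^v$. Regularity gives $\pi_i\le2\tau_0+2d\sqrt{\delta_v}\le1/2$, and (3) gives $\sum_i\pi_i^2\le dP_v$. Hence $-C\log(1-\sum_i\pi_i^2)\le2CdP_v\le\frac12\mathrm{pen}_v$, which proves (III). □

*Proof of Thm. 3* Drop every stub $u$ with $\tau_u(\sqrt{\delta_u})>\tau_0$. Each costs $2\beta\log(1/\delta_u)\le\mathrm{pen}_u$, by (5). Let $\mathcal A$ contain the other stubs, with $\gamma_u=\min\{\sqrt{\delta_u},P_u/\tau_0\}$. This pair is admissible, and $\mathrm{cost}_u\le\mathrm{pen}_u+\gamma_u$. By Hadamard's inequality, $C\log\det M\le C\sum_u\gamma_u^2\le\sum_u\gamma_u$. Since $2\gamma_u\le\mathrm{pen}_u$, claim (I) gives the lower bound $F_p(B)-|V|-2\sum_u\mathrm{pen}_u$. Take $C_0=2A'$. □

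### 4.4 Repairing the Defects

Fix $\kappa$, and let $\delta_v$ and $\beta$ be as in Sect. 4.1. For a bag $x$, put $\omega(x)=\exp(-\sum_sX_s(\kappa_s)/\kappa_s)$. After integration over $p$, the defective configurations add only a constant factor.

**Lemma 4** *If $\delta_0$ is small enough, then*

$$\int\sum_W\omega(x(W))\prod_ip(W_i)\prod_v\delta_v^{\beta|\#_v-1|}\,e^{-|p|}\,dp\lesssim\Pi N .$$

*Proof* For a non-top letter $a$ of type $s$ and any of its stubs $v$, let

$$y_a=(2\rho_a^2\delta_v^\beta)^{1/2}\le\frac{\sqrt{2\delta_0}}{\rho_ak_a^2\kappa_s^d}.$$

Suppose that $\rho'_a$ slots hold the letter $a$. Fix the numbers $\#_v$ for its stubs, and let $j=\sum|\#_v-1|$. There are at most $\rho_a!(2\rho_a^2)^j$ ways to assign the stubs to these slots. Indeed, there are at most $(\rho_a+1)^j$ choices for the positions of repeated stubs, $\rho_a^j$ for their values, and $\rho_a!$ for the order of the first occurrences.

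Since $j\ge|\rho'_a-\rho_a|$, summing over the numbers $\#_v$ gives a total weight of at most $\rho_a!\,y_a^{|\rho_a'-\rho_a|}(1+3y_a)^{\rho_a}$. Also $\sum_a\rho_ay_a\lesssim1$. As in (1), the integral is then

$$\lesssim\Pi\sum_{x'}\omega(x')\prod_{a\text{ non-top}}y_a^{|\rho'_a-\rho_a|},$$

where $x'$ ranges over bags with the right shape counts and any multi-supports $\rho'$.

Repair $x'$ in a fixed way. First replace surplus occurrences of non-top letters with top letters, obtaining $x''$. Then replace top letters with the missing occurrences, obtaining $x\in\mathcal Z$. Each replacement changes $\omega$ by a factor at most $e^d$. We may therefore replace $\omega(x')$ with $\omega(x)$ and $y_a$ with $y_a'=e^dy_a$.

Fix $x$ and $x''$, and let $j$ be the number of replacements between them. The bag $x'$ is determined by a multiset of pairs, each consisting of a word of $x''$ and a non-trivial substitution of non-top letters for its top letters. Weight a pair by the product of the $y'_a$ of the substituted letters. The total weight of all pairs is

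$$\lesssim\sqrt{\delta_0}\sum_sK_s(x'')/\kappa_s^d .$$

We have $K_s(x'')\le K_s(x)+j\le O(\kappa_s^d)+X_s(\kappa_s)+j$, with $X_s$ evaluated at $x$. Each pair has weight at most $1/2$, so the total weight of the multisets is at most the exponential of twice the total weight of the pairs. For small $\delta_0$, this is $O(e^j/\omega(x))$.

Finally, $x''$ is determined by a subset of the non-top occurrences in $x$. So the total weight repaired to $x$ is $\lesssim\prod_a(1+ey_a')^{\rho_a}\lesssim1$. □

### 4.5 The Hazards Are Small

Draw $(W,p)$, with $W$ perfect, from the normalized integrand of (1). Then $x=x(W)$ is uniform on $\mathcal Z$. Given $W$, the weights $p_w$ are independent, and $p_w$ is a sum of $x_w+1$ independent standard exponentials.

Fix a stub $v$ of a letter $a$, and write $k=k_a$ and $r=\rho_a$. Let $f$ be the column of the slot holding $v$, so that $\Pr(f\mid x)=x_{af}/r$. Let $x^\circ$ be $x$ without the row of $v$. For each letter $b$ heavier than $a$, define

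$$\alpha_b=\frac{p_{bf}}{p_{af}},\qquad J_b=\sum_{f'}x^\circ_{bf'}\frac{p_{af'}}{p_{bf'}},\qquad \sigma_b=\sum_{f':\,x^\circ_{bf'}\ge1}(x_{af'}+1).$$

Let $j_v$ be the number of stubs of $a$ after $v$, and put

$$Y_v=1+(j_v-d)_++\sum_b\alpha_bJ_b .$$

Consider $W$ itself and the configurations obtained by exchanging $v$ with a later symbol of its type in another row. Their total weight, divided by the weight of $W$, is at least $Y_v$. We show that $Y_v$ is rarely small.

**Lemma 5** *For fixed $\ell$, distinct letters $b_1,\dots,b_\ell$ heavier than $a$, and $T\ge1$:*

*(a)* $\Pr(x_{b_if}+1\le x_{af}/T\text{ for all }i)\lesssim T^{-\ell/3}$;

*(b)* $\Pr(\alpha_{b_i}\le1/T\text{ for all }i)\lesssim T^{-\ell/18}$;

*(c) if $r\ge T$, then* $\Pr(\sigma_{b_i}\le r/T\text{ for all }i)\lesssim T^{-\ell/6}$.

*Proof* We may assume that $T$ is large.

(a) Fix a column $f$ and a power of two $\Lambda$. Let $\mathcal F$ be the set of bags with $\Lambda\le x_{af}<2\Lambda$ and $x_{b_if}+1\le2\Lambda/T$ for all $i$. We prove that

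$$|\mathcal F|\lesssim T^{-\ell/3}\,|\{x\in\mathcal Z:\Lambda/2\le x_{af}\le3\Lambda\}|. \tag{8}$$

Multiplying by $2\Lambda/(rN)$ and summing over $f$ and $\Lambda$ then gives (a).

Let $\mathcal L=\{a,b_1,\dots,b_\ell\}$. The *block* consists of the words obtained from $af$ by replacing its letters from $\mathcal L$ with arbitrary letters of $\mathcal L$. It has at most $(\ell+1)^d$ words. The words outside the block span a representation of $GL(\mathbb C^{\mathcal L})$. So do the bags of such words with given shape counts and given counts of the letters outside $\mathcal L$. The number of ways to complete given block entries $z$ to a bag in $\mathcal Z$ is thus the dimension of a weight space. The weight is the vector of *residual* counts of the letters in $\mathcal L$.

Let $z$ come from a bag in $\mathcal F$, and let $\eta=1/(4d(\ell+1)^d)$. Call $i$ *inner* if some block word $w_i$ containing $b_i$ has entry at least $\eta\Lambda$. Such a word is none of the words $b_{i'}f$. Let $w_i'$ be $w_i$ with one $b_i$ replaced by $a$. *Move $i$* changes a copy of $af$ to $b_if$ and, if $i$ is inner, also changes a copy of $w_i$ to $w_i'$.

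A digraph of out-degree at most one is 3-colorable. So there is a set $I$ of $\lceil\ell/3\rceil$ indices such that $w_i'\ne b_{i'}f$ for distinct $i,i'\in I$. For each $i\in I$, apply move $i$ any number $t_i\in[0,\eta\Lambda/\ell]$ of times. The entries stay non-negative, and the entry of $af$ stays in $[\Lambda/2,3\Lambda]$.

Inner moves preserve the residual counts. If $i$ is not inner, the residual count of $b_i$ is initially at least $r-\Lambda/4$, while that of $a$ is at most $r-\Lambda$. The moves do not close this gap. By Fact 4, the number of completions never decreases.

There are at least $(\eta\Lambda/\ell)^{|I|}$ choices of $(t_i)$. Conversely, fix the result and one of the $O(1)$ possible sets of moves. The entry of $b_if$ has increased by $t_i$ or $2t_i$, which leaves at most $2\Lambda/T$ values for each $t_i$. Double counting proves (8).

(b) The event $p_{af}>T^{1/3}x_{af}$ has probability $e^{-\Omega(T^{1/3})}$. Outside it, $\alpha_{b_i}\le1/T$ implies $x_{b_if}+1\le T^{-1/3}x_{af}$ or $p_{b_if}\le T^{-1/3}(x_{b_if}+1)$. One alternative holds for at least $\ell/2$ indices. For the first, use (a). Given $W$, the events of the second kind are independent, and each has probability $O(T^{-1/3})$.

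(c) If $\sigma_{b_i}\le r/T$, then $b_i$ occupies at most $r/T+d$ columns. Also, at most $r/T$ occurrences of $a$ lie in columns where $b_i$ has entry at least two. So at least $3r/4$ occurrences of $a$ lie in columns where every $b_i$ has entry at most one. By (a) and Markov's inequality, except with probability $O(T^{-\ell/6})$, at most $r/4$ of them lie in columns where $a$ has entry at least $\sqrt T$.

It remains to bound the set $\mathcal F$ of bags in which $a$ occupies at least $r/(2\sqrt T)$ columns and each $b_i$ occupies at most $r/T+d$. From $x\in\mathcal F$, choose independently for each $i$ a uniform column $f_i$ occupied by $a$, and a column $f_i'$ with probability $x_{b_if_i'}/\rho_{b_i}$. With probability at least $1/2$, the words $af_i$ are distinct and $x_{b_if_i'}>2\ell$ for all $i$. In that case swap $af_i$ and $b_if_i'$ for every $i$, obtaining $x'\in\mathcal Z$.

In $x'$, the letter $b_i$ occupies $O(r/T)$ columns, including $f_i$ and $f_i'$. Summing over these columns, the total probability that a given $x'$ receives from $\mathcal F$ is at most

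$$\prod_i\Big(\sum_{f_i}\frac{2\sqrt T}r\Big)\Big(\sum_{f_i'}\frac{x'_{b_if_i'}+2\ell}{\rho_{b_i}}\Big)\lesssim T^{-\ell/2}.$$

Hence $|\mathcal F|\lesssim T^{-\ell/2}N$. □

We also need lower tails for $J_b$. Condition on $W$, and split every $p_{af'}$ into its exponentials. Then $J_b$ is a sum of $\sigma_b$ *terms*, each an exponential divided by some $p_{bf'}/x^\circ_{bf'}$. These denominators have bounded moments of every fixed order.

By Hölder's inequality, a term has a bounded negative moment of any fixed order $\lambda<1$. A sum of two terms with different exponentials has a bounded negative moment of order $3/2$. Each exponential appears in at most $d$ terms of $J_b$, so if $\sigma_b\ge2d$ we can form $\lfloor\sigma_b/2\rfloor$ disjoint such pairs. The Jensen and Markov inequalities give

$$\Pr(J_b\le y\sigma_b\mid W)\lesssim\begin{cases}y^\lambda&\text{if }\sigma_b\ge1,\\ y^{3/2}&\text{if }\sigma_b\ge2d.\end{cases} \tag{9}$$

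**Lemma 6** *Let $\theta=10^{-3}$. There is a constant $k_0$ such that, if $k>k_0$, then $\Pr(Y_v\le kr/t)\lesssim t^{-1-\theta}$ for all $t\ge1$.*

*Proof* We may assume that $t$ is large and, since $Y_v\ge1$, that $t\le kr$. Let $T=t^\theta$, $\ell=36000$, and $k_0=8\ell+1$.

Suppose that any $\ell$ given heavier letters all have some property with probability at most $q$, and that $\eta(k-1)\ge2\ell$. Counting $\ell$-subsets shows that

$$\Pr(\text{at least }\eta(k-1)\text{ heavier letters have the property})\le(2/\eta)^\ell q. \tag{10}$$

By Lemma 5(b), outside an event of probability $O(t^{-2})$, at least three quarters of the heavier letters have $\alpha_b>1/T$.

*Case $r\ge T^2$.* By Lemma 5(c) and (10), outside another such event, at least three quarters have $\sigma_b>r/T\ge2d$. Let $y=9T^2/t$. By (9) and Markov's inequality, except with probability $O(y^{3/2})$, at least half of the heavier letters have $J_b>yr/T$. Then $Y_v\ge(k-1)yr/(4T^2)>kr/t$.

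*Case $r<T^2$.* Now $k\ge T^{998}$, and it suffices to show $Y_v>kT^2/t$. Say that $b$ *points to* a word $z$ if $af'=z$ for every column $f'$ occupied by $b$. Call $x$ *exceptional* if all but at most $kT^{-5}$ heavier letters point to one word $z$ with $x_z=0$.

Suppose that $x$ is not exceptional, and ignore the at most $d$ letters in the row of $v$. If $b$ points to no word of entry zero, then $J_b$ has two terms with different exponentials, and we let $b$ form a group by itself. Greedily pair the other letters so that the two letters of a pair point to different words. The unpaired letters all point to one word, so we obtain at least $k/(3T^5)$ disjoint groups.

Let $y=13T^{107}/t$. Each group has two terms with different exponentials. So, except with probability $O(y^{3/2})$, at least half of the groups have $\sum J_b>y$. By Lemma 5(b) and (10), except with probability $O(t^{-2})$, fewer than $k/(12T^5)$ letters have $\alpha_b\le T^{-100}$. Then $Y_v\ge ky/(12T^{105})>kT^2/t$.

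Next we show that $x$ is exceptional with probability $O(T^{-5})$. In an exceptional bag, fix a column $f_0$ occupied by $a$, and note that $af_0\ne z$. At least $k/2$ letters $b$ point to $z$ and do not appear in $af_0$. For each, swap $af_0$ with some present word $bf'$.

In the resulting bag, all but $kT^{-5}+2d$ heavier letters still point to $z$, which identifies $z$. The letter $b$ is among the exceptions. It occupies at most $3d$ columns, one of which is $f_0$, and at most $d$ columns $f'$ satisfy $af'=z$. So each resulting bag arises in $O(kT^{-5})$ ways, and the bound follows.

Finally, condition on a $W$ with exceptional bag, and let $y=9T^3/t$. By (9), except with probability $O(y^{1-\theta})$, at least half of the heavier letters have $J_b>y$. If three quarters also have $\alpha_b>1/T$, then $Y_v\ge(k-1)y/(4T)>kT^2/t$. This case contributes $O(T^{-5}y^{1-\theta})=O(t^{-1-\theta})$, and all the other failure probabilities are smaller. □

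We now choose $\kappa$. Let $\kappa_s^*$ be the least integer $R\ge1$ with $X_s(R)\le R$. Let $\xi_s=\kappa_s^*+\nu_s$, where the $\nu_s$ are independent integers with $\Pr(\nu_s=j)\propto2^{-|j|}$. Set

$$\kappa_s=|\xi_s|+\lceil3\log_2m\rceil .$$

Let $B^*$ be the balanced profile formed by the distributions of the rows of $W$ given $(p,\xi)$.

**Lemma 7** *There is $c_0\in(0,1]$, depending only on $d$, such that*

$$\mathbb E\Big[\sum_s\frac{X_s(\kappa_s)}{\kappa_s}+\sum_v\big(P_v(B^*)+D_v^{2c_0}Q_v(B^*)\big)\Big]\lesssim\log m .$$

*Proof* We have $X_s(\kappa_s)\le\kappa_s$ unless $\kappa_s<\kappa_s^*$, which has probability $O(m^{-3})$. So the first sum has bounded expectation.

*From hazards to $Y_v$.* An exchange of two symbols changes each $X_s(R)$, and hence each $\kappa_s^*$, by at most two. It therefore changes $\Pr(\xi\mid W)$ by a factor at most $4^d$. If $v$ has context $c$, the exchanges counted by $Y_v$ keep $c$ and put a later symbol in the slot. They are injective, because the new position of $v$ identifies the exchange. Hence

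$$S_c(v)\ge4^{-d}\mu_c(v)\,\mathbb E[Y_v\mid p,\xi,\ v\text{ has context }c].$$

By Jensen's inequality,

$$P_v(B^*)\lesssim\mathbb E[Y_v^{-1}\mid p,\xi],\qquad Q_v(B^*)\lesssim\mathbb E[Y_v^{-2}\mid p,\xi]. \tag{11}$$

If $k>k_0$, Lemma 6 and $Y_v\ge1$ give $\mathbb EY_v^{-1}\lesssim(kr)^{-1}$ and $\mathbb EY_v^{-2}\lesssim(kr)^{-1-\theta}$. For the $O(1)$ letters with $k\le k_0$, we use $Y_v\gtrsim j_v+1$. Each letter has $r$ stubs, so with $\eta=\theta/2$,

$$\sum_v\mathbb EY_v^{-1}\lesssim\log m,\qquad\sum_v(\mathbb EY_v^{-2})^{1-\eta}\lesssim1. \tag{12}$$

*Comparing $Y_v$ with $D_v$.* Below, $c>0$ is a small constant that may decrease from line to line. Let $b$ be the top letter of the type $s$ of $a$. Since $Y_v\ge\alpha_bJ_b$, Lemma 5(b) and (9) give

$$\Pr(\sigma_b\ge t,\ Y_v\le\sqrt t)\lesssim t^{-c}\qquad(t\ge1). \tag{13}$$

Lemma 5(c) gives $\Pr(\sigma_b\le\sqrt r)\lesssim r^{-1/12}$, so $\mathbb EY_v^{-1}\lesssim r^{-c}$. With the bound for $k>k_0$, we get $\mathbb EY_v^{-1}\lesssim(kr)^{-c}$ for every stub.

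To handle $\kappa_s$, we claim that for every integer $R\ge1$,

$$\Pr(\kappa_s^*>R,\ K_s\le R^{1/3})\lesssim R^{-1/3}. \tag{14}$$

Let $R$ be large. On this event $X_s(R)>R$. So some word $a'f_0$ has entry at least three, where $a'$ has rank greater than $R$ and $f_0$ contains $b$. Choose $b'$ uniformly among the letters of ranks $1,\dots,R$ of the type of $a'$. Choose $f'$ with probability $x_{b'f'}/\rho_{b'}$, and swap $a'f_0$ and $b'f'$.

The resulting bag $x'$ has at most $R^{1/3}+2$ distinct words containing $b$, among them $a'f_0$ and $b'f_0$. This leaves $O(R^{2/3})$ choices for $(a',f_0,b')$. For each, the total probability received by $x'$ is at most

$$\frac1R\sum_{f':\,x'_{a'f'}\ge1}\frac{x'_{b'f'}+2}{\rho_{b'}}\le\frac3R .$$

This proves (14).

Since $\sigma_b\ge K_s-1$, (13) and (14) imply $\Pr(\kappa_s^*>R,\ Y_v\le R^{1/7})\lesssim R^{-c}$. Summing over powers of two gives $\mathbb E[(\kappa_s^*)^c/Y_v]\lesssim1$, and therefore $\mathbb E[\kappa_s^c/Y_v]\lesssim\log m$. As $D_v^{c/2}\le(kr)^c+\kappa_s^c$, there is a rational $c_1\in(0,1]$ with $\mathbb E[D_v^{c_1}/Y_v]\lesssim\log m$.

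Take $c_0=\eta c_1/2$. By Hölder's inequality and $Y_v\ge1$,

$$\mathbb E[D_v^{2c_0}Y_v^{-2}]\le(\mathbb EY_v^{-2})^{1-\eta}\big(\mathbb E[D_v^{c_1}/Y_v]\big)^\eta .$$

Since $D_v$ is a function of $\xi$, the lemma follows from (11) and (12). □

### 4.6 From Estimates to Exact Samples

*Proof of Thm. 2* The factor $\omega(x(W))$ is a product over rows, so it can be absorbed into the weights. Theorem 3 then shows that the sum over $W$ in Lemma 4 is at least $e^{\Phi_\kappa(p)}$. Each integral in $\widehat N$ is therefore $O(\Pi N)$, and $\widehat N\lesssim L^dN$.

For the other direction, the pair $(p,\xi)$ of Sect. 4.5 has density $Z_\xi(p)e^{-|p|}/(\Pi N)$, where

$$Z_\xi(p)=\sum_{W\text{ perfect}}\Pr(\xi\mid W)\prod_ip(W_i).$$

Given $(p,\xi)$, the distribution of $W$ is proportional to these summands. So $\log Z_\xi(p)$ is the entropy of this distribution plus the expected logarithm of the summand. By Lemma 1,

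$$\log Z_\xi(p)\le F_p(B^*)-|V|+d\sum_vP_v(B^*).$$

With probability at least $3/4$, all $p_w$ lie in $[1/L,L]$ and all $\kappa_s\le L$. This follows from $\Pr(p_w<t)\le t$, $\mathbb E|p|\le2dm^d$, and $\kappa^*_s\le m$.

Use $B^*$ in (2), and apply Lemma 7 and Markov's inequality. With probability at least $1/2$, the preceding event holds and $\log Z_\xi(p)\le\Phi_\kappa(p)+O(\log m)$. Each $\kappa$ arises from at most $2^d$ values of $\xi$. Integrating the density over this event gives $1/2\le m^{O(1)}\widehat N/N$. □

*Proof of Thm. 1* The program (2) has polynomially many variables and explicit linear constraints. Its objective is concave and Hölder continuous, with a polynomial constant. The ellipsoid method (Grötschel et al. 1988) evaluates it to inverse-polynomial error. On the cube, $\Phi_\kappa$ is $mL$-Lipschitz in each coordinate. Fact 1 and Thm. 2 thus give a polynomial-factor estimate of $N$ in randomized polynomial time.

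*Counting.* For an instance $\mathcal I$, let $g$ be the first shape with $n_g>0$. Let $\mathcal I-jw$ be the instance left after removing $j$ copies of the word $w$. It is feasible exactly when its counts are non-negative, and its bags correspond to the bags of $\mathcal I$ with $x_w\ge j$. Hence

$$n_gN(\mathcal I)=\sum_{w\text{ of shape }g}\ \sum_{j\ge1}N(\mathcal I-jw). \tag{15}$$

This defines a tree of depth at most $m$ and polynomial degree. Replace each edge $(w,j)$ with $(n_g-1)!/(n_g-j)!$ parallel edges. The number of root-to-leaf paths becomes $N\prod_gn_g!$. Counting these paths is a self-reducible problem: when edges are written bit by bit, the number of completions of any prefix is a known non-negative combination of polynomially many values of $N$. Fact 2 gives the FPRAS.

*Sampling.* Return to the tree without parallel edges. Give a leaf the weight $\varpi$ equal to the product of the factors $1/n_g$ along its path. Each leaf spells a bag. By induction, using $\sum_{w\text{ of shape }g}x_w=n_g$, the leaves that spell a given bag have total weight one.

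An *estimate* is the median of an odd number $t$ of runs of the FPRAS with ratio $e^{1/m}$, raised to one if it is smaller. A *trial* has three steps.

1. Estimate $N$ by $N'$, and put $\lambda=1/(60N')$.
2. Descend the tree, choosing each child with probability proportional to a fresh estimate of its count. Let $\pi$ be the product of the probabilities used.
3. At the leaf, output its bag with probability $\min\{1,\lambda\varpi/\pi\}$.

If the estimates used on a path are accurate, then (15) gives $\pi\ge e^{-2}\varpi/N\ge\lambda\varpi$. The probability $q(x)$ that a trial outputs $x$ is the sum of $\mathbb E\min\{\pi,\lambda\varpi\}$ over the leaves that spell $x$. Therefore

$$\mathbb E\lambda-m^{O(1)}e^{-\Omega(t)}\le q(x)\le\mathbb E\lambda .$$

Let $q^*=\max_xq(x)$. Since $N\le m^m$, a value of $t$ polynomial in $m$ and $\log(1/\varepsilon)$ ensures

$$(1-\varepsilon)q^*\le q(x)\ \text{ for all }x\in\mathcal Z,\qquad \frac1{400N}\le q^*\le\frac1{20N}.$$

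All the rational numbers $q(x)$ can be computed in time $2^{b}t^{O(1)}$, where $b\ge1$ is a polynomial in $m$ that does *not* depend on $t$. Enumerating the random bits of one run of the FPRAS gives its distribution, which has at most $2^{m^{O(1)}}$ values. The binomial formula gives the distribution of the median on the same values. Each path uses polynomially many medians, so we can enumerate all paths and all values of their estimates.

Set $\varepsilon=2^{-b}$. In each round, run a trial with probability $1-\varepsilon$. Otherwise compute $q$, and output each $x$ with probability $(1-\varepsilon)(q^*-q(x))/\varepsilon$. These probabilities are at most $q^*$, so their sum is less than one.

A round outputs every bag with probability exactly $(1-\varepsilon)q^*$. Its expected time is polynomial, including the simulation of rational probabilities with fair bits. The expected number of rounds is $O(1)$. □

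Corollary 1 is the third model of Sect. 3.1.

## 5 Conclusion

For transactions of bounded length, exact sampling in expected polynomial time does not require treating the dataset as ordered. BAGel can serve as the sampling procedure in a resampling framework such as SPEck. It also gives polynomial-time sampling and approximate counting of contingency tables in every fixed dimension, with arbitrary one-way margins in unary.

Our bounds do not cover transaction lengths that grow with the dataset, or margins written in binary. The exponents are also far too large for use on real data. Removing these limitations remains open.
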